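# On the convergence of interior algorithms for mathematical programming problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani and Martínez conjectured that general-purpose interior algorithms do not converge to arbitrary feasible points of mathematical programming problems with equilibrium constraints (MPEC). We study this question at feasible limits that satisfy MPEC-LICQ, for the slack form of MPEC with the sign-constrained variables kept positive directly by the barrier.

For the trust-region iteration of Byrd, Hribar and Nocedal, the answer depends on the fractions $\zeta$ of the radius and $\kappa$ of the step to the boundary that are granted to the normal step. Suppose that the radii are bounded, the normal steps at most double the linearized complementarity products, and the tangential steps are stationary for their subproblems. Then such limits are guaranteed to satisfy the AGP optimality condition if and only if $\zeta<1/\sqrt2$ and $\kappa<1/2$. The published values are $\zeta=0.8$ and $\kappa=1/2$. For every $\zeta>1/\sqrt2$ we give a problem in three variables on which all runs from an open set of initial points converge to feasible nonstationary points.

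For the primal-dual line-search iteration we prove the conjecture at strictly complementary limits where no other bound is active. We assume bounded ordinary multipliers and Hessians, uniformly positive definite reduced matrices and a standard barrier update. No bound on the complementarity multipliers is assumed.

**Keywords.** Mathematical programming with equilibrium constraints, interior methods, trust regions, sequential optimality conditions.

**AMS:** 90C33, 90C30, 90C51

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R^{n_H}$ be twice continuously differentiable, and write $u=(x,s,w,z)$, with $w,z\in\mathbb R^q$ and $q\ge1$. After slack variables are introduced, an MPEC takes the form

$$\text{Minimize } f(u)\quad\text{subject to}\quad H(u)=0,\quad w_iz_i=0,\ i=1,\dots,q,\quad s,w,z\ge0. \tag{1}$$

This is the form used in [1, Section 3]. The Mangasarian-Fromovitz constraint qualification fails at every feasible point of (1), so the usual convergence theorems of nonlinear programming (NLP) do not exclude any feasible point as a limit. For example, the theory of trust-region interior methods [4] admits, as one possible outcome, convergence to a feasible point with dependent constraint gradients.

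Andreani and Martínez [1] showed that the approximate gradient projection (AGP) condition of [15] does discriminate between feasible points. They conjectured that interior algorithms, specifically those of Byrd, Hribar and Nocedal [5] and of Vanderbei and Shanno [19], are also unlikely to converge to arbitrary feasible points.

Later work on interior methods mostly changed the problem, by relaxing or penalizing the products $w_iz_i$ [2, 6, 14, 16, 17]. Haeser, Hinder and Ye [10] treat general-purpose methods, including an application to complementarity constraints, but assume that the iterates satisfy approximate optimality conditions with infeasibility proportional to the barrier parameter. For SQP and augmented Lagrangian methods, see [3, 9, 12].

Several failures are known. Wächter and Biegler [20] showed that line-search interior methods can converge to infeasible nonstationary points. Leyffer [13] found a nonstationary limit of the MPEC-specific algorithm PIPA. An example in [9] shows a nonstationary limit of SQP when slack variables are omitted. We know of no earlier analysis of the conjecture itself.

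Our results come from two observations. First, interior methods work with relative changes $d_w=\delta w/w$ and $d_z=\delta z/z$. A positive product can reach zero only along a path of infinite relative length, so the method has unlimited time to improve the objective.

Second, the linearization of $wz=0$ is $d_w+d_z=-1$. A shortest step towards this line shrinks both variables equally, including the one that ought to remain positive. Transferring the whole reduction to one variable multiplies the length of the step by $\sqrt2$ and its largest component by $2$. A composite-step method must leave room for this correction.

Section 2 states the trust-region algorithm. In Section 3 we prove that leaving this room is sufficient, under MPEC-LICQ and the safeguards stated in the abstract. In Section 4 we prove that it is necessary. Line-search methods are treated in Section 5, and conclusions are drawn in Section 6.

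## 2 The trust-region interior algorithm

Let $P$ be the set of indices of $(s,w,z)$ and $S$ the set of indices of $s$. We write $e_j$ for a canonical vector, $e_P=\sum_{j\in P}e_j$, and $e=(1,\dots,1)$. Variables are also used as subscripts. Define
$$h(u)=(H(u),w_1z_1,\dots,w_qz_q).$$
Let $D=D(u)$ be diagonal, with $D_j=u_j$ for $j\in P$ and $D_j=1$ otherwise. We call $j$ *vanishing* at $u$ if $D_j=0$.

At a feasible point $u^*$ we use the following notions [1, 15, 18].

- *MPEC-LICQ* holds if $H'(u^*)D(u^*)$ has full row rank.
- The point is *strictly complementary* if $w^*+z^*>0$.
- It is *weakly stationary* if, for some $\lambda$, the derivative $\partial_j(f+\lambda^TH)(u^*)$ is zero for nonvanishing $j$ and nonnegative for vanishing $j\in S$. Under strict complementarity this is equivalent to the KKT conditions of (1).
- It is an *AGP point* if there are $u^k\to u^*$, with $u^k_P\ge0$, such that the projection of $-\nabla f(u^k)$ onto $\{y\mid h'(u^k)y=0,\ u^k_P+y_P\ge0\}$ tends to zero.

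By [1, Theorem 5], a strictly complementary AGP point that satisfies MPEC-LICQ is a KKT point.

Given $\mu>0$ and $u$ with $u_P>0$, put
$$\psi(u)=f(u)-\mu\sum_{j\in P}\log u_j,\qquad g=D\nabla f-\mu e_P,\qquad J=h'(u)D.$$
We take $J$ to have full row rank at the iterates. By Lemma 1 below, this is automatic near the points we study. Let $\hat\lambda$ minimize $\|g+J^T\hat\lambda\|$, and let $G=g+J^T\hat\lambda$ be the projection of $g$ onto $\ker J$. The quadratic model is
$$Q(d)=g^Td+\tfrac12d^TBd,\qquad B=D\,\nabla^2(f+\hat\lambda^Th)\,D+\operatorname{diag}(\sigma).$$
Here $\sigma_j=0$ for $j\notin P$. For $j\in P$, $\sigma_j$ is any number between $\mu$ (the primal choice) and $\mu+G_j$ (the primal-dual choice).

**Algorithm 1.** Fix $\zeta,\kappa,\tau,\rho,\eta\in(0,1)$ and $\nu_0>0$. Start with $u_P>0$, $\mu>0$ and $\Delta=\Delta_0>0$, and repeat the following steps.

*Step 1.* If $\max\{\|G\|_\infty,\|h\|_\infty\}\le\mu$, call $u$ an *outer iterate* and multiply $\mu$ by a fixed factor in $(0,1)$. In this case $\Delta$ may be reset.

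*Step 2 (normal step).* Define
$$N=\{v\mid \|v\|\le\zeta\Delta,\ v_j\ge-\kappa\tau\ \ \forall j\in P\},$$
$$v^N=-J^T(JJ^T)^{-1}h,\qquad v^C=-\frac{\|J^Th\|^2}{\|JJ^Th\|^2}J^Th.$$
Let $\alpha$ be the largest number in $[0,1]$ with $\alpha v^N\in N$. Choose $v\in N\cap\operatorname{conv}\{0,v^C,v^N\}$ such that $\|h+Jv\|\le(1-\alpha)\|h\|$ and either $v=v^N$ or $v$ lies on the boundary of $N$.

*Step 3 (tangential step).* Compute a KKT point $d$ of
$$\text{Minimize } Q(d)\quad\text{subject to}\quad Jd=Jv,\quad\|d\|\le\Delta,\quad d_j\ge-\tau\ \ \forall j\in P. \tag{2}$$

*Step 4.* Let $V=\|h\|-\|h+Jv\|$. Choose $\nu\ge\nu_0$ such that $\mathrm{pred}:=\nu V-Q(d)\ge\rho\nu V$. Let $\mathrm{ared}$ be the decrease of $\psi+\nu\|h\|$ from $u$ to $u+Dd$.

*Step 5.* If $\mathrm{ared}\ge\eta\,\mathrm{pred}$, replace $u$ by $u+Dd$ and do not decrease $\Delta$. Otherwise keep $u$ and choose the new radius in $[\|d\|/10,\Delta/2]$.

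This is the iteration of [5], with the sign-constrained variables of (1) in the role of its slack variables. We do not introduce a second set of slacks for them, and we omit second-order corrections. Step 2 includes the dogleg procedure of [5], where $\zeta=0.8$ and $\kappa=1/2$.

Every normal step lies in the range of $J^T$ and satisfies
$$\|Jv\|^2\le-h^TJv,\qquad \|v\|^2\le v^Tv^N. \tag{3}$$
Indeed, each inequality defines a convex set containing $0$, $v^C$ and $v^N$. For the second inequality at $v^C$, use $\|J^Th\|^2\le\|h\|\,\|JJ^Th\|$.

Define $E$ by $(Ed)_i=d_{w_i}+d_{z_i}$, and let $A(u)$ be the matrix with row blocks $H'(u)D$ and $E$. When $u_P>0$, the rows of $J$ are positive multiples of those of $A$. Writing $\hat\lambda=(\lambda,\gamma)$ and $\ell_i=\gamma_iw_iz_i$, we have
$$G=g+(H'D)^T\lambda+E^T\ell,\qquad AG=0, \tag{4}$$
$$B=D\nabla^2(f+\lambda^TH)D+\operatorname{diag}(\sigma)+\sum_{i=1}^q\ell_i\,(e_{w_i}e_{z_i}^T+e_{z_i}e_{w_i}^T). \tag{5}$$

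**Lemma 1.** *Let $u^*$ be feasible and satisfy MPEC-LICQ. Then $A(u^*)$ has full row rank. Consequently, (4) defines $\lambda,\ell,G$ as $C^1$ functions of $(u,\mu)$ for $u$ near $u^*$, and $B$ is locally bounded. At $u^*$:*

*(a) $G_j=-\mu$ for every vanishing $j\in S$;*

*(b) $G_j=\ell_i-\mu$ for every vanishing member $j$ of the pair $(w_i,z_i)$; if both members vanish, then $G_{w_i}=G_{z_i}=0$ and $\ell_i=\mu$;*

*(c) $\|E^T(\ell-\mu e)\|^2=2\|\ell-\mu e\|^2\le\|G\|^2$.*

*Proof.* The columns of $H'D$ with vanishing indices are zero, and each pair has a vanishing member. So $(H'D)^T\lambda+E^T\ell=0$ forces $\ell=0$, and then $\lambda=0$. The formulas for $G_j$ are components of (4). Since $EG=0$, we have $G_{w_i}=-G_{z_i}$. This gives the rest of (b), and also $|G_{w_i}|=|G_{z_i}|=|\ell_i-\mu|$, which implies (c). □

## 3 Convergence to stationary points

In this section $k$ counts accepted steps, so that $u^{k+1}=u^k+D(u^k)d^k$. The rules of Steps 4 and 5 are not used, and any others may be substituted.

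**Theorem 1.** *Suppose that a run of Algorithm 1 satisfies the following conditions:*

*(i) $\zeta<1/\sqrt2$ and $\kappa<1/2$;*

*(ii) $\{\Delta_k\}$ is bounded and $v^k_{w_i}+v^k_{z_i}\le1$ for all $i,k$ (both hold if $\Delta_k\le1$);*

*(iii) the iterates are bounded, and their cluster points are feasible and satisfy MPEC-LICQ;*

*(iv) $u^{k+1}-u^k\to0$ (this holds if the iterates converge, or if $\Delta_k\to0$).*

*Then $\mu\to0$, and every cluster point of the outer iterates is a weakly stationary AGP point of (1). If it is strictly complementary, it is a KKT point.*

*Proof.* The iterates are infeasible, so by (iii) infinitely many steps are accepted. Suppose that $\mu$ is eventually constant. Since $h(u^k)\to0$, we have $\|G(u^k)\|_\infty>\mu$ for large $k$. Hence $G\ne0$ at every cluster point.

Since $d^k_j\ge-\min\{\Delta_k,\tau\}$ for $j\in P$, step $k$ multiplies $w_1z_1$ by at least $\exp(-C\Delta_k)$, where $C$ depends only on $\tau$. This product tends to zero. Therefore
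$$\sum_k\Delta_k=\infty. \tag{6}$$

We use the least-squares multiplier as a function of $u$, as in Fletcher's penalty function [8], and define
$$\Phi(u)=f(u)+\lambda(u)^TH(u)-\mu\sum_{j\in S}\log u_j .$$
The barrier terms of $w$ and $z$ are deliberately omitted. By (iii) and Lemma 1, $\Phi(u^k)$ is defined for large $k$ and bounded below. We will show that
$$\limsup_{k\to\infty}\frac{\Phi(u^{k+1})-\Phi(u^k)}{\Delta_k}<0, \tag{7}$$
which contradicts (6).

Take a subsequence that attains the upper limit and along which $u^k\to u^*$, $\Delta_k\to\Delta_*$ and $B_k\to B$. From now on $g,G,\lambda,\ell,A,D$ without an index denote values at $u^*$. Let $\Pi_k$ be the orthogonal projector onto $\ker A(u^k)$. By Lemma 1, $\Pi_k$ converges to the projector onto $\ker A$.

*Case 1: $\Delta_*=0$.* We may assume that $d^k/\Delta_k\to\bar d$ and $v^k/\Delta_k\to\bar v$, with $\|\bar v\|\le\zeta$. For large $k$ the bounds in (2) are inactive. Projecting the KKT conditions of (2) gives
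$$G(u^k)+\Pi_kB_kd^k+\vartheta_k(d^k-v^k)=0,$$
where $\vartheta_k\ge0$ is the multiplier of the ball. Since $G\neq0$, we have $\vartheta_k>0$ and $\|d^k\|=\Delta_k$ for large $k$. As $v^k\perp\ker A(u^k)$, it follows that
$$\bar d=\bar v-\sqrt{1-\|\bar v\|^2}\,\frac G{\|G\|},\qquad G^T\bar v=0.$$

Because $H(u^*)=0$, the quotient in (7) tends to $b^T\bar d$, where, by (4),
$$b=D\nabla f+(H'D)^T\lambda-\mu e_S=G-E^T(\ell-\mu e).$$
Using $E\bar d=E\bar v$, Lemma 1(c) and (i), we obtain
$$b^T\bar d\le-\big(\sqrt{1-\zeta^2}-\zeta\big)\|G\|<0 .$$

*The limit subproblem when $\Delta_*>0$.* We may assume that $d^k\to d$ and $v^k\to v$. By (iv), $d_j=0$ for all nonvanishing $j$. Let
$$\mathcal C=\{y\mid Ay=Av,\ \|y\|\le\Delta_*,\ y_j\ge-\tau\ \ \forall j\in P\}.$$
The point $v$ satisfies these inequalities strictly. Hence, for $y\in\mathcal C$ and $t\in(0,1)$, the point $v^k+t\,\Pi_k(y-v)$ is feasible for the $k$th subproblem when $k$ is large. Passing to the limit in the first-order condition of (2), and then letting $t\to1$, gives
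$$(g+Bd)^T(y-d)\ge0\qquad\forall y\in\mathcal C. \tag{8}$$
Since $v$ is a Slater point of $\mathcal C$, (8) can be written with multipliers.

*Case 2: $\Delta_*>0$ and some $j\in S$ is vanishing.* For each such $j$, column $j$ of $A$ is zero and $Be_j=\sigma_je_j$, with $\sigma_j\in[0,\mu]$ by Lemma 1(a). Component $j$ of the multiplier form of (8) gives $(\sigma_j+\vartheta)d_j\ge\mu$ for some $\vartheta\ge0$. So $d_j>0$. By (iv),
$$\Phi(u^{k+1})-\Phi(u^k)\to-\mu\sum_{j\in S}\log(1+d_j)<0,$$
and (7) holds.

*Case 3: $\Delta_*>0$ and no $j\in S$ is vanishing.* We show that this cannot happen. Put $\beta=Ev=Ed$, so that $-2\kappa\tau\le\beta_i\le1$. If only one member of pair $i$ vanishes, then $d$ equals $\beta_i$ on that member and $0$ on the other.

Obtain $\tilde d$ from $d$ by replacing both components by $\beta_i/2$ in every pair whose two members vanish. Then $A\tilde d=Av$ and, by (i),
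$$\|\tilde d\|\le\|\beta\|\le\sqrt2\,\zeta\Delta_*<\Delta_*,\qquad \tilde d_j\ge-2\kappa\tau>-\tau .$$
So $\tilde d-\varepsilon G\in\mathcal C$ for small $\varepsilon>0$.

On a pair whose two members vanish, Lemma 1(b) gives $\sigma_{w_i}=\sigma_{z_i}=\ell_i=\mu$, and $g_{w_i}=g_{z_i}=-\mu$. Thus $g^T(\tilde d-d)=0$ and $B(\tilde d-d)=0$. Inequality (8) now yields $G^T(g+Bd)\le0$.

On the other hand, if $j$ is a vanishing member of pair $i$, then (5) and Lemma 1(b) give
$$G^TBe_j=(\sigma_j-\ell_i)G_j=-t_jG_j^2\quad\text{for some } t_j\in[0,1].$$
This is zero when both members vanish, and otherwise $d_j=\beta_i\le1$. By Lemma 1(c),
$$G^T(g+Bd)\ge\|G\|^2-\|\ell-\mu e\|^2\ge\tfrac12\|G\|^2>0,$$
a contradiction. This proves (7). Therefore $\mu\to0$.

Finally, consider an outer iterate $u$ and let $\mathcal L=f+\hat\lambda^Th$. Since $D\nabla\mathcal L=G+\mu e_P$, the test in Step 1 gives
$$|\partial_j\mathcal L|\le\mu\quad(j\notin P),\qquad 0\le u_j\,\partial_j\mathcal L\le2\mu\quad(j\in P). \tag{9}$$
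If $y$ is the projection that appears in the definition of AGP, then $y_P\ge-u_P$ and
$$\|y\|^2\le-\nabla f^Ty=-\nabla\mathcal L^Ty\le\sqrt n\,\mu\|y\|+2n\mu .$$
So $y\to0$, and cluster points of the outer iterates are AGP points.

At such a cluster point, (4) holds with $\mu=0$ and $G=0$, and Lemma 1(c) gives $\ell=0$. Thus $D\nabla(f+\lambda^TH)=0$. The sign conditions for $j\in S$ follow from (9). This is weak stationarity. □

## 4 Convergence to nonstationary points

Let $K,L>0$ and $\varphi(x)=1+L^2x^2$. Consider the problem in three variables
$$\text{Minimize } f(x)\quad\text{subject to}\quad K(w+\varphi(x))-z=0,\quad wz=0,\quad w,z\ge0. \tag{10}$$
The constraints are the KKT conditions of the strongly convex problem $\min_{w\ge0}K(w^2/2+\varphi(x)w)$. The feasible set is the smooth curve $\{(x,0,K\varphi(x))\}$. All its points are strictly complementary and satisfy MPEC-LICQ. Such a point is a KKT point, or an AGP point, only if $f'(x)=0$.

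**Theorem 2.** *Suppose that:*

*(i) $\zeta>1/\sqrt2$, while the other parameters and the initial values of $\mu$ and $\Delta$ are arbitrary;*

*(ii) $\bar t\in(0,1)$, $\ \bar m=\sqrt{(1-\zeta^2)/(2\zeta^2-1)}$, $\ L=\bar m(1+\bar t^2)/(2\bar t)$ and $\bar x=\bar t/L$;*

*(iii) $f\in C^2(\mathbb R)$ and $(2\zeta^2-1)f'(\bar x)<-\mu$.*

*Then the following holds for all sufficiently large $K$. For every neighborhood $\mathcal V$ of $\bar u=(\bar x,0,K\varphi(\bar x))$ there is a neighborhood $\mathcal U$ of $\bar u$ such that every run of Algorithm 1 on (10) started in $\mathcal U$ never reduces $\mu$ and converges to a feasible point of $\mathcal V$ that is neither a KKT point nor an AGP point.*

*Proof.* Replacing $z$ by $Kz$ multiplies $h$ and $J$ by $K$, and leaves $g,G,B,v,d$ unchanged. So we may take $K=1$ and assume that $\nu\ge\bar\nu$ throughout, where $\bar\nu=K\nu_0\ge1$ is as large as we wish.

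Write $R=\|h(u)\|$ and $\hat\Delta=\min\{\Delta,1\}$. We work in
$$U_\delta=\{u\mid w,z>0,\ |x-\bar x|\le\delta,\ R\le\delta\}.$$
For $\delta\le1/2$, points of $U_\delta$ satisfy $z\ge1/2$, $w\le2R$ and $|z-\varphi(x)|\le3R$. The letters $c,C$ denote positive constants that do not depend on the small numbers $\delta,\varepsilon$ or on $\bar\nu$. We choose first $\varepsilon$, then $\delta$, then $\bar\nu$.

*(a) Geometry.* Let $o$ be the normalized first row $(\varphi',w,-z)$ of $J$, let $p$ be a unit vector spanning $\ker A$, and let $n$ complete an orthonormal basis. These vectors can be chosen to depend smoothly on $u$ near $\bar u$. At feasible points, with $m=\varphi'(x)/\varphi(x)$,
$$p=\frac{(1,-m,m)}{\sqrt{1+2m^2}},\qquad n=-\frac{(m,\,1+m^2,\,m^2)}{\sqrt{(1+m^2)(1+2m^2)}} .$$
By (ii), $m=\bar m$ at $\bar x$, and $1+2\bar m^2=1/(2\zeta^2-1)$.

Since $p_w+p_z=0$, we have $p^Tg=f'(x)p_x$ and $G_x=f'(x)p_x^2$. By (iii), $G_x<-\mu$ on $U_\delta$ for small $\delta$. So the test in Step 1 fails on $U_\delta$.

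Define
$$\Gamma(x)=\frac{\sqrt{1-\zeta^2}-\zeta m/\sqrt{1+m^2}}{\sqrt{1+2m^2}},$$
which is the value of $\zeta n_x+\sqrt{1-\zeta^2}\,p_x$ at the feasible point with first coordinate $x$. We have $\Gamma(\bar x)=0$. Since $m$ is increasing on $(0,1/L)$, the sign of $\Gamma(x)$ near $\bar x$ is that of $\bar x-x$.

Fix a constant $\bar\Delta\le\min\{\kappa\tau,1/2\}$ so small that, on $U_\delta$,
$$p^T(g+Bd)<0\quad\text{for }\|d\|\le\bar\Delta, \tag{11}$$
$$x+t\Gamma(x)\ \text{lies between } x\text{ and }\bar x\quad\text{for }0\le t\le\bar\Delta. \tag{12}$$
This is possible because $B$ is bounded and $\Gamma$ is Lipschitz.

*(b) Size of the steps.* Write $v=\omega o+\beta n$ and $v^N=\omega^No+\beta^Nn$. The equations $Jv^N=-h$ give $|\omega^N|\le CR$, $c\le\beta^N\le C$ and $\|v^N\|\ge1/\sqrt2$. Hence $\alpha\ge c\hat\Delta$ in Step 2, and $\|v\|\ge c\hat\Delta$. By (3), $\|v\|\le\|v^N\|\le C$.

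The vector $d-v$ is a multiple of $p$. It is bounded, because $d_w,d_z\ge-\tau$ and $p_w=-p_z\le-c$. Also, (3) gives $\|Jv\|^2\le R^2-\|h+Jv\|^2\le2RV$. Altogether,
$$c\hat\Delta\le\|v\|\le\|d\|\le C\hat\Delta,\qquad V\ge c\hat\Delta R,\qquad\omega^2\le CRV. \tag{13}$$

*(c) Rejected steps.* Taylor's formula gives $|\mathrm{ared}-\mathrm{pred}|\le C\nu\|d\|^2$. If the step is rejected, then
$$C\nu\|d\|^2\ge(1-\eta)\rho\nu V\ge c\nu\|d\|R,$$
so $\|d\|\ge cR$. By Step 5, there is a constant $c_1\in(0,1]$ such that the inequality
$$\Delta\ge c_1R \tag{14}$$
holds after every rejection. In particular, only finitely many consecutive rejections can occur. An accepted step that does not increase $R$ also preserves (14). Under (14), the estimates (13) give
$$V\ge cR^2,\qquad \omega^2\le C\hat\Delta V,\qquad|\omega|\le CV/\sqrt R. \tag{15}$$

*(d) Accepted steps.* Assume that $u\in U_\delta$, that (14) holds, and that the step is accepted. Mark new values with $+$. We claim that
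$$R_+\le R-\tfrac12\eta\rho V,\qquad |d_x-t\Gamma(x)|\le C'V/\sqrt R\quad\text{for some }t\in[0,\bar\Delta], \tag{16}$$
where $C'$ may depend on $\varepsilon$.

Acceptance implies
$$R_+\le R-\eta\rho V+(\psi-\psi_+)/\nu,\qquad|\psi-\psi_+|\le C\hat\Delta. \tag{17}$$
The first constraint satisfies $H_+=(h+Jv)_1+L^2d_x^2$. Therefore
$$L^2d_x^2\le R+R_+\le2\delta+C/\bar\nu. \tag{18}$$

Suppose first that $|\omega|>\varepsilon\hat\Delta$. By (15), $\hat\Delta\le CV/\varepsilon^2$. So (17) gives the first part of (16) when $\bar\nu$ is large. The second part holds with $t=0$, since $|d_x|\le C\hat\Delta\le C|\omega|/\varepsilon$.

Now suppose that $|\omega|\le\varepsilon\hat\Delta$, with $\varepsilon$ small. By (3), (13) and (14),
$$\beta\beta^N\ge\|v\|^2-|\omega\,\omega^N|\ge(c-C\varepsilon)\hat\Delta^2>0 .$$
Thus $\beta=\sqrt{\|v\|^2-\omega^2}\ge c\hat\Delta$. Since $n_w+n_z\le-1/2$ on $U_\delta$, we get $d_w+d_z=v_w+v_z\le-c\hat\Delta$. From $-\log(1+a)\ge-a$ it follows that
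$$\psi_+-\psi\ge c\hat\Delta-C|d_x|. \tag{19}$$
There are two possibilities.

- If $\Delta\ge\bar\Delta$, then (18) and (19) give $\psi_+\ge\psi$ for small $\delta$ and large $\bar\nu$. So (17) gives the first part of (16). By (18) again, $|d_x|\le C\sqrt R$. Since $V\ge c\bar\Delta R$, the second part holds with $t=0$.

- If $\Delta<\bar\Delta$, the bounds in Steps 2 and 3 are inactive and $v\ne v^N$. Hence $\|v\|=\zeta\Delta$ and $|\beta-\zeta\Delta|\le|\omega|$. By (11), $d=v+\sqrt{1-\zeta^2}\,\Delta\,p$. Consequently,
$$|d_x-\Delta\Gamma(x)|\le C(R\Delta+|\omega|).$$
By (13) and (15), this is the second part of (16) with $t=\Delta$. It also gives $|d_x|\le C(\delta+\varepsilon)\Delta$. So $\psi_+\ge\psi$ by (19), and the first part follows from (17).

This proves (16).

*(e) Convergence.* The first part of (16) implies $V/\sqrt R\le C(\sqrt R-\sqrt{R_+})$. Together with (12) and the second part, this gives
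$$|x_+-\bar x|+|x_+-x|\le|x-\bar x|+C''\big(\sqrt R-\sqrt{R_+}\big). \tag{20}$$
Choose the initial point so close to $\bar u$ that $R_0\le\min\{\delta,\Delta_0\}$ and $|x^0-\bar x|+C''\sqrt{R_0}\le\delta$. By induction, all iterates lie in $U_\delta$ and satisfy (14), and infinitely many steps are accepted.

By (20), the sequence $\{x^k\}$ has finite length, and its limit satisfies $|x^*-\bar x|\le|x^0-\bar x|+C''\sqrt{R_0}$. By (15) and (16), $R_+\le R-cR^2$, so $R\to0$. The iterates therefore converge to a feasible point, which lies in $\mathcal V$ if $\mathcal U$ is small. At this point $f'(x^*)<0$. □

**Remarks**

(i) Take $f(x)=M(Lx-1)^2$ with $M$ large. Then (10) has exactly one KKT point, the global minimizer $Lx=1$. The parameter $L$ only fixes the unit of $x$. With a suitable unit, and $M$ and $K$ large, the algorithm is trapped at any prescribed value $Lx=\bar t\in(0,1)$. The location of the trap does not depend on the objective.

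(ii) The proof uses the optimality of the tangential step only through (11). In that situation truncated conjugate gradients return the same step. The proof also uses nothing about $B$ except boundedness. So Theorem 2 covers truncated tangential steps and uniformly bounded Hessian approximations.

The remaining parameter values are covered by a simpler example.

**Theorem 3.** *Suppose that $\zeta\le1/\sqrt2$, and that $\kappa\ge1/2$ or $\zeta=1/\sqrt2$. Consider the minimization of $M(z-1)^2$ subject to $wz=0$, $w,z\ge0$, where $M>0$. Let $w^0,z^0>0$ with $a:=Mz^0(1-z^0)>\mu$. Then there is a run of Algorithm 1 from $(w^0,z^0)$, with a suitable constant radius, that converges to the nonstationary point $(0,z^0)$.*

*Proof.* Put $\beta=\min\{\tau,2\kappa\tau\}$ and $\Delta=\beta/(\sqrt2\zeta)$. Here $v^C=v^N=-(1/2,1/2)$, so $v=-(\beta/2,\beta/2)$. We have $\beta\le\min\{\tau,\Delta\}$, and the hypothesis implies that equality holds. So the feasible set of (2) is the segment joining $(0,-\beta)$ and $(-\beta,0)$.

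When $z=z^0$ we have $G=(a,-a)$, and the test in Step 1 fails. Moreover, $\ell=\mu+a$, $\sigma_w\le\mu+a$ and $\sigma_z\ge\mu-a$. The derivative of $Q$ in the direction $(-1,1)$ at the two endpoints is, respectively,
$$-2a-\beta(\sigma_z+2Mz^2-\ell)\le-2a(1-\beta)<0,\qquad -2a-\beta(\ell-\sigma_w)<0 .$$
It is therefore negative on the whole segment, and $d=(-\beta,0)$.

The constraint is linear along this step, so $\mathrm{ared}-\eta\,\mathrm{pred}$ equals $(1-\eta)\nu V$ plus a term independent of $\nu$. The step is accepted if $\nu$ is chosen large enough in Step 4. Repeating gives $(w^k,z^k)=((1-\beta)^kw^0,z^0)$. □

**Corollary 1.** *Consider the runs of Algorithm 1, on all problems (1), that satisfy condition (ii) of Theorem 1 and converge to a feasible point satisfying MPEC-LICQ. All their limits are AGP points if and only if $\zeta<1/\sqrt2$ and $\kappa<1/2$.*

*Proof.* Sufficiency is Theorem 1. If $\zeta>1/\sqrt2$, apply Theorem 2 with $\Delta_0=1/2$ and never enlarge the radius. In the other cases apply Theorem 3. □

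## 5 Line-search interior algorithms

We now consider the primal-dual Newton iteration underlying [7, 19], with equality constraints kept as equalities. It carries multipliers $\lambda$ for $H$, $\gamma$ for the products, and $\pi_j>0$ ($j\in P$) for the bounds; we put $\pi_j=0$ for $j\notin P$. Let $M$ be a symmetric approximation of $\nabla^2(f+\lambda^TH)$, including any regularization. The direction solves
$$\Big(M+\sum_i\gamma_i\nabla^2(w_iz_i)\Big)\delta u+\nabla H(\lambda+\delta\lambda)+\sum_i(\gamma_i+\delta\gamma_i)\nabla(w_iz_i)-(\pi+\delta\pi)=-\nabla f, \tag{21}$$
$$h'(u)\delta u=-h(u),\qquad \pi_j\delta u_j+u_j\delta\pi_j=\mu-u_j\pi_j\quad(j\in P). \tag{22}$$
All variables move with a common step length $\alpha_k\in(0,1]$ that keeps $u_P$ and $\pi_P$ positive. The step length is otherwise arbitrary. Let
$$W=M+\sum_i\gamma_i\nabla^2(w_iz_i)+\sum_{j\in P}\frac{\pi_j}{u_j}e_je_j^T .$$

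**Theorem 4.** *Suppose that:*

*(i) $\{M_k\}$ and $\{\lambda^k\}$ are bounded, and $y^TW_ky\ge c\|y\|^2$ on $\ker h'(u^k)$ for a fixed $c>0$;*

*(ii) $\mu_k\ge0$, and either $\mu_k\to0$ or $\mu_k\le\bar\sigma\max_{j\in P}u^k_j\pi^k_j$ for a fixed $\bar\sigma<1$;*

*(iii) $u^k\to u^*$, where $u^*$ is feasible and satisfies MPEC-LICQ, $w^*+z^*>0$ and $s^*>0$.*

*Then $u^*$ is a KKT point of (1).*

*Proof.* After renaming variables, $w^*=0$ and $z^*>0$. We drop the index $k$ and mark the next iterate with $+$. Put
$$d=D^{-1}\delta u,\quad \sigma_j=u_j\pi_j,\quad \ell_i=\gamma_iw_iz_i,\quad r_i=\ell_i-\sigma_{w_i},\quad B=DWD.$$
Let $g=D\nabla f-\mu e_P$, let $\Pi$ project onto $\ker A(u)$, and let $G=\Pi g$. Equations (21) and (22) imply
$$Ad=-(H,e),\qquad \Pi(g+Bd)=0. \tag{23}$$

We use an elementary fact. If $a_k\ge0$ and
$$a_{k+1}\le(1-c\alpha_k)a_k+o(\alpha_k)(1+a_k), \tag{24}$$
then $\{a_k\}$ is bounded, and it tends to zero if $\sum\alpha_k=\infty$.

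*(a) The products $\sigma_j$.* For nonvanishing $j\in P$, convergence gives $\varepsilon_j:=\alpha d_j\to0$. Put
$$\theta_j=(1+\varepsilon_j)(1-\alpha-\varepsilon_j)=1-\alpha-\alpha\varepsilon_j-\varepsilon_j^2 .$$
From (22) and $d_{w_i}=-1-d_{z_i}$,
$$\sigma_j^+=\theta_j\sigma_j+(1+\varepsilon_j)\alpha\mu,\qquad \sigma_{w_i}^+=\theta_{z_i}\sigma_{w_i}+(1-\alpha-\varepsilon_{z_i})\alpha\mu .$$
Under either alternative in (ii), $\|\sigma\|_\infty$ satisfies (24). So $\sigma$ and $\mu$ are bounded.

*(b) The direction.* By Lemma 1 and (23), we can write $d=v+p$, with $p\in\ker A(u)$ and $v=-\sum_ie_{w_i}+o(1)$. We have $\|B\|\le C(1+\|r\|)$. Since $\Pi(e_{w_i}+e_{z_i})=0$, we also have $\Pi Be_{w_i}=r_i\Pi e_{z_i}+O(w_i)$. Hence
$$\Pi Bp=-G+O(\|r\|)+o(1). \tag{25}$$
On $\ker A(u)$ we have $p_w=-p_z$, so $\|Dp\|\ge c\|p\|$. By (i), $p^TBp\ge c\|p\|^2$. Therefore
$$\|d\|\le C(1+\|r\|). \tag{26}$$

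*(c) The differences $r_i$.* Fix a pair and omit its index. Write $\varepsilon=\alpha d_z$ and $\theta=\theta_z=w^+z^+/(wz)$. For large $k$, $0<\theta\le1-\alpha/2$. Define
$$\chi=\gamma z-\pi_w+\partial_w(\lambda^TH),$$
so that $w\chi=r+O(w)$. Row $w$ of (21) reads
$$\gamma\,\delta z+z\,\delta\gamma-\delta\pi_w+[\nabla H\delta\lambda]_w=-\chi-\partial_wf-[M\delta u]_w. \tag{27}$$
Expanding $\chi^+$ and using (27) and (i), we get
$$\chi^+=(1-\alpha)\chi+\varepsilon\,\alpha z\,\delta\gamma+O\big(\alpha(1+\|d\|)\big).$$

Now multiply (27) by $\alpha w$. The vectors $\alpha\,\delta u$ and $\alpha\,\delta\lambda$ are bounded, and $w\,\delta\pi_w=\mu+\sigma_wd_z$. Thus
$$\alpha wz\,\delta\gamma=\alpha\mu-(\alpha+\varepsilon)w\chi+O(w).$$
Combining the last two equations gives
$$w\chi^+=\theta\,w\chi+\varepsilon\alpha\mu+O\big(w\alpha(1+\|d\|)\big).$$
So the quantity $\xi=wz\chi=zr+O(w)$ satisfies
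$$\xi^+=\theta^2\xi+o(\alpha)(1+\|d\|).$$
Collect these quantities over all pairs. By (26), $\|\xi\|_\infty$ satisfies (24). Hence $r$, $B$ and $d$ are bounded.

*(d) The limit.* Since $d$ is bounded, $\theta\ge1-C\alpha$. The factors $\theta$ are positive and $wz\to0$, so $\sum\alpha_k=\infty$. By (24), $\sigma\to0$, $\mu\to0$ and $r\to0$. Then $G$ converges to the projection $G^*$ of $D(u^*)\nabla f(u^*)$ onto $\ker A(u^*)$, and (25) becomes $\Pi Bp=-G+o(1)$.

If $G^*\ne0$, then $\|p\|\ge c$ and $G^Tp=-p^TBp+o(1)\le-c$ for large $k$. Since $Dv\to0$ and $\mu\to0$,
$$\nabla f(u^*)^T(u^{k+1}-u^k)=\alpha_k\big(G^Tp+o(1)\big)\le-c\alpha_k .$$
Summing contradicts the convergence of $\{u^k\}$. So $G^*=0$. Lemma 1(c), with $\mu=0$, gives $D\nabla(f+\lambda^TH)=0$ at $u^*$ for some $\lambda$. By (iii), $u^*$ is a KKT point. □

**Remark.** If MPEC-LICQ holds on the whole feasible set, the implicit function theorem shows that the points described in (iii) form an open dense subset of it. Under (i) and (ii), the possible feasible limits that are not KKT points therefore form a nowhere dense subset of the feasible set.

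## 6 Conclusions

Under MPEC-LICQ and the stated assumptions on the iteration, the conjecture of [1] has different answers for the two families of interior methods.

For the trust-region iteration of [5] applied to (1), it is false with the published parameters, even on a problem whose feasible set is a smooth curve and whose only KKT point is the solution. It becomes true, in the precise form of the AGP property, exactly when $\zeta<1/\sqrt2$ and $\kappa<1/2$. This change needs no relaxation, no penalization of the products and no recognition of the complementarity structure. For the primal-dual line-search iteration, the conjecture holds at strictly complementary limits with no other active bound, whatever the step lengths.

Our positive results assume asymptotic feasibility, as does Section 3 of [1]. When both members of a pair vanish, Theorem 1 gives only AGP and weak stationarity, and Theorem 4 does not apply. We have not analyzed the algorithm of Herskovits [11], second-order corrections, or implementations that add further slack variables to bounds or to equality constraints.
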